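# Experimentation and Commitment under Unannounced Reward Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm experiments with $K$ options and then commits to one under a new reward function. Jiang, Tang, and Zhang (2026) solve this problem when the new reward is announced before experimentation starts. We ask what the announcement is worth. Suppose the new reward is affine in $d$ observed attributes, with coefficients revealed only on the commitment date. For $d\le3$, we give an algorithm whose regret is within a constant factor of the minimax regret under a full announcement. For $d\ge5$ this is impossible: at long horizons, $K$ must be replaced by $K\min\{d+\log\log K,\log K\}$, and our algorithm attains that rate. For portfolios with a concave reward, the announcement has polynomial value, reducing $Kd$ to $K+d$. In that model we determine the minimax regret for every length of notice, up to a factor $\sqrt{\log K}$.

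## 1. Introduction

The date of a regulation is often known before its terms. A firm may know that emissions will be taxed next year, and may already be measuring them, without knowing the rate. It must then decide which options to test before it knows how they will be ranked.

Jiang, Tang, and Zhang (2026), henceforth JTZ, model the transition as $N$ rounds of experimentation under a reward $f$, followed by $M=T-N$ rounds of commitment under a reward $g$. Define
$$\Phi(x)=x^{1/3}M^{2/3}+M\sqrt{x/N}.$$
They show that the minimax regret is $\sqrt{KN}+\Phi(K)$, up to logarithmic factors. Both of their algorithms use $g$ from the first round. We ask:

> *How much regret does an early announcement of the reward shift save?*

**Example 1 (Tariffs with unknown rates).** A trial run of a production plan records revenue and the quantities of $d-1$ regulated inputs. After the shift, the reward is revenue minus tariffs. The rates are published when the trials end. The firm can then rescore its records, but it cannot collect more.

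Uniform sampling handles every $g$ at the cost of replacing $K$ by $K\log K$. The usual way to avoid this logarithm is to discard arms that look poor. Without $g$ there may be no such arms, since each can be best at some tariff rate.

### 1.1 Main Results

In each row below, the minimax regret at long horizons has order $\sqrt{KN}+\Phi(x)$.

| Commitment | When $g$ is revealed | Effective number of arms $x$ |
|---|---|---|
| One arm (JTZ) | At the start | $K$ |
| One arm, $d\le3$ | On the commitment date | $K$ |
| One arm, $d\ge5$ | On the commitment date | $K\min\{d+\log\log K,\ \log K\}$ |
| Portfolio | At the start | $K+d$ |
| Portfolio | On the commitment date | $Kd$ |

The second and third rows are tight up to universal constants (Theorems 1 and 2). In Example 1, two unknown tariff rates cost only a constant factor, whereas four can cost a factor that grows with $K$. The case $d=4$ remains open between $K$ and $K\log\log K$.

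The portfolio rows concern concave rewards that are Lipschitz in the $\ell_1$ norm, and are tight up to a factor $\sqrt{\log K}$ in regret. They are the endpoints of Theorem 3, which covers every announcement date.

### 1.2 Related Work

Exploration before the reward is known was studied in reinforcement learning by Jin et al. (2020) and, more recently, Ridel and Cohen (2026). Zhang, Ma, and Singla (2020) show that serving many arbitrary tasks at once costs the logarithm of their number. The closest model is that of Wu, Braverman, and Yang (2021), who treat $d$-dimensional linear preferences. They require success for all preferences simultaneously and obtain bounds that match up to logarithmic and horizon factors. The commitment problem involves only the one reward that is eventually announced, and these bounds do not decide whether hiding it costs anything.

Our algorithm uses several existing ideas.

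- The halving schedule comes from median elimination (Even-Dar et al. 2006). Keeping a random subset to catch one of many good arms appears in Hassidim et al. (2020).
- The covering routine and its stability argument adapt private set cover (Gupta et al. 2010) and the sparse vector method with deletions (Kaplan et al. 2021).
- The repeated passes resemble quasi-uniform sampling (Varadarajan 2010).

The dependence on dimension parallels the theory of $\varepsilon$-nets. Halfspaces have linear-size nets in dimension three (Matoušek et al. 1990), but not in higher dimensions (Pach and Tardos 2013). Our use of lines in the plane was suggested by Alon (2012).

For portfolios, we use the Fenchel duality method of Agrawal and Devanur (2014), as JTZ do. Additive rates of the form $K+d$ are familiar from multi-distribution learning (Haghtalab et al. 2022). The new part is the dependence on notice, whose lower bound uses the soft-covering idea of Wyner (1975).

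## 2. Preliminaries

There are $K\ge4$ arms. Pulling arm $i$ reveals an independent outcome $o\in O$ from an unknown distribution $\nu_i$. An *environment with $d$ attributes* consists of $O$ and three known objects:

- a reward $f:O\to[0,1]$;
- a bounded attribute map $\phi:O\to\mathbb R^d$;
- a family $\mathcal G$ of functions $g=\theta_0+\langle\theta,\phi\rangle$ with values in $[0,1]$.

The distributions and one $g\in\mathcal G$ are fixed in advance. The learner pulls arms $I_1,\dots,I_N$, is then told $g$, and commits to an arm $J$. With $\mu_{f,i}=\mathbb E_{\nu_i}f$ and $\mu_i=\mathbb E_{\nu_i}g$, the regret is
$$\mathrm{REG}=\sum_{t=1}^N\Big(\max_i\mu_{f,i}-\mathbb E\mu_{f,I_t}\Big)+M\Big(\max_i\mu_i-\mathbb E\mu_J\Big).$$
Let $\mathcal R_d$ be the supremum, over environments with $d$ attributes, of $\inf_{\text{policy}}\sup_{\nu,g}\mathrm{REG}$.

**More notation.** Write $m_i=\mathbb E_{\nu_i}\phi$ and $\|x\|=\sup_{g\in\mathcal G}|\langle\theta,x\rangle|$. The letters $c,C$ denote positive universal constants that may change between lines. Set
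$$(\Lambda,\kappa)=\begin{cases}(1,\ 1),&d\le3,\\ \big(\min\{d+\log\log K,\log K\},\ d\log K\big),&d\ge4.\end{cases}$$
Given points $(A_i)_{i\in U}$ in $\mathbb R^d$, a *cut* of $U$ is a nonempty set of the form $\{i\in U:\langle v,A_i\rangle\ge b\}$.

### 2.1 Additional Discussions

**The regulator.** The function $g$ may depend on the true distributions, but it does not react to the firm's random observations.

**Results we use.**

- **(F1)** MOSS has expected regret at most $C\sqrt{Kn}$ over $n$ rounds with rewards in $[0,1]$ (Audibert and Bubeck 2009).
- **(F2)** A set of $s$ points in $\mathbb R^d$ has at most $(s+1)^{d+1}$ cuts, by Sauer's lemma. If $d\le3$, it has at most $Csr^2$ cuts of size at most $r$ (Clarkson and Shor 1989). General position is unnecessary, since each cut can be strictly separated and survives a small perturbation.
- **(F3)** Let $O=[0,1]^2$, with $f$ and $g$ the two coordinates, both known. If $N,M\ge K^8$, every policy has worst-case regret at least $c(\sqrt{KN}+\Phi(K))$. This is a case of the minimax lower bound of JTZ.

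## 3. Our Algorithm and Results

### 3.1 Our Algorithm

Our algorithm is *Reserved Audit and Cover for Commitment* (RACC). It cannot tell which arms are good, but it can tell which estimates are suspect, by comparing two independent batches. It keeps testing groups of arms that lie in a common halfspace and are mostly suspect. This prevents a crowd of false leaders from hiding the best arm in the direction announced later.

The groups are chosen by the following routine. A sign $z_i=+1$ marks a suspect arm, and $z(P)=\sum_{i\in P}z_i$.

> **Algorithm 1: Cover.** The input is a set $S$ of size $s$, points $A_i$, and signs $z_i\in\{\pm1\}$. Start with $U=S$. For passes $j=\lceil\log_2s\rceil,\dots,2,1$:
>
> 1. Let $U_j$ be the current $U$. List its cuts in an order determined by $U_j$ and the points. Let $\gamma_r$ be the number of these cuts with size $r$.
> 2. For each listed cut $P$ in turn, put
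> $$a_j=\frac1{30j^3},\qquad w_P=\frac{a_js}{80j^2|P|^2\gamma_{|P|}},\qquad \lambda=w_P\,e^{a_jz(P\cap U)}.$$
> With probability $1-e^{-\lambda}$, replace $U$ by $U\setminus P$.
>
> Return the covered set $V=S\setminus U$.

> **Algorithm 2: RACC with reserve $n\ge12K$.**
>
> **Stage I.** Set $S_0=[K]$. For epochs $\ell=0,1,\dots$, while $S_\ell\ne\emptyset$:
>
> 1. Put $t_\ell=\lfloor(3/2)^\ell n/(12K)\rfloor$ and $\sigma_\ell=10\sqrt{d/t_\ell}$. Take three fresh batches of $t_\ell$ samples from each $i\in S_\ell$. Call their attribute means $A_i,B_i,D_i$.
> 2. Set $z_i=+1$ if $\|A_i-B_i\|>2\sigma_\ell$, and $z_i=-1$ otherwise. Let $V=\mathrm{Cover}(S_\ell,A,z)$.
> 3. Let $R$ contain each arm of $S_\ell$ independently with probability $1/8$.
> 4. If $|V\cup R|>|S_\ell|/2$ or $d>\max\{3,\log K\}$, set $S_{\ell+1}=\emptyset$. Otherwise set $S_{\ell+1}=V\cup R$.
>
> **Stage II.** Run MOSS on $f$ for the remaining rounds.
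>
> **Commitment Stage.** Once $\theta$ is revealed, go through the epochs backward. In epoch $\ell$, form a list $i_1,i_2,\dots$ that starts with $J_{\ell+1}$, if $S_{\ell+1}\neq\emptyset$, and continues with $S_\ell\setminus S_{\ell+1}$ in decreasing order of $\langle\theta,A_i\rangle$. Let $J_\ell$ be the arm $i_r$ maximizing
> $$\langle\theta,D_{i_r}\rangle-\sqrt{(\log r)/t_\ell}.$$
> Commit to $J_0$.

Stage I uses at most $\sum_\ell3K2^{-\ell}t_\ell\le n$ rounds. For fixed $d$, Cover examines polynomially many cuts. We have not optimized the constants.

### 3.2 The Regret Upper Bound of Algorithm RACC

**Theorem 1 (Regret upper bound).** *Let $n=\lfloor\min\{N,(K\Lambda)^{1/3}M^{2/3}\}\rfloor$. If $n<12K$, skip Stage I and commit arbitrarily. In every environment with $d$ attributes, RACC satisfies*
$$\mathrm{REG}\le C\big(\sqrt{KN}+\Phi(K\Lambda)\big).$$

The reserve is fixed before any data arrive. Together with Theorem 2, this extends JTZ's finding that a predetermined reserve suffices.

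## 4. The Regret Upper Bound Analysis

Theorem 1 follows from a bound on the quality of the commitment.

**Proposition 1.** *For $n\ge12K$ and each fixed $g\in\mathcal G$,*
$$\max_i\mu_i-\mathbb E\mu_{J_0}\le C\sqrt{K\Lambda/n}.$$

The proof has three steps. Appendix A gives the details.

**Step 1.** The covered set is small when few arms are suspect.

**Lemma 1.** *For fixed signs, of which $F$ are positive, $\mathbb P(|V|>2F+s/12)\le C/s$.*

**Step 2.** A fixed cut made of likely suspects is almost entirely covered. For $d\le3$, the expected remainder is bounded however large the cut is.

**Lemma 2.** *Fix the points and a cut $H$ of $S$, where $|S|\le K$. Suppose the signs are independent, and $\mathbb P(z_i=-1)\le1/20$ for all but $G$ arms of $H$. Then $\mathbb E|H\setminus V|\le C(G+\kappa)$.*

The difficulty is that earlier cuts might remove exactly the suspect arms of $H$, leaving the rest with no evidence against them. The randomization in Cover makes this unlikely.

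**Step 3.** The selection rule competes with each arm at a cost determined by its position.

**Lemma 3.** *For a fixed list independent of the batches $D_i$, and every position $r$,*
$$\mathbb E\mu_{J_\ell}\ge\mu_{i_r}-\big(2+\sqrt{\log r}\big)/\sqrt{t_\ell}.$$

Now take $H$ to be the arms that look at least as good as the best one. If many of them are accurately estimated, the random set $R$ is likely to catch one, and it is nearly optimal. Otherwise Lemma 2 shows that the best arm is either retained or near the top of the list.

## 5. The Regret Lower Bound

**Theorem 2 (Minimax lower bound).** *If $d\ne4$ and $N,M\ge K^8$, then*
$$\mathcal R_d\ge c\big(\sqrt{KN}+\Phi(K\Lambda)\big).$$

The $\log\log K$ term arises as follows. Place the arms on a planar grid and give each a high or low revenue at random. A squared penalty for deviating from a line needs only four unknown coefficients, and it makes all arms off that line uncompetitive.

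Choose lines with $k\asymp\log K$ arms. So many lines pass through a typical high arm that it is the only high arm on one of them. The learner cannot know in advance which high arm will matter. It must sample each well enough to recognize it among $k$ rivals, which costs a factor $\log k$. A second construction gives the term $\min\{d,\log K\}$. Appendix B proves both bounds.

## 6. Extension: Concave Commitment Rewards and Partial Notice

We now adopt the portfolio objective of JTZ. The learner commits to a schedule of $M$ pulls and earns $Mg(\bar\phi)$, where $\bar\phi$ is their average attribute vector. The benchmark per round is $\mathrm{OPT}=\max_pg(m_p)$, where $p$ ranges over probability vectors and $m_p=\sum_ip_im_i$.

We take $\phi$ in the unit ball $\mathbb B$ of $\ell_1^d$, and allow every concave $g$ that is 1-Lipschitz in $\|\cdot\|_1$. This covers rewards that depend on the shares of output in $d$ categories. It differs from the Euclidean normalization in JTZ's analysis.

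The function $g$ is revealed after round $N-W$, so the learner has $W$ rounds of notice. Let $\mathcal R_d^{\rm port}(W)$ be the minimax regret in the worst such environment.

**Theorem 3 (The value of notice).** *Suppose $N,M\ge dK^8$ and $0\le W\le N$. Put*
$$\Psi(W)=\sqrt{KN}+\Phi(K+d)+\min\Big\{\Phi(Kd),\ M\sqrt{d/W}\Big\},$$
*with $d/0=\infty$. Then $c\,\Psi(W)\le\mathcal R_d^{\rm port}(W)\le C\sqrt{\log K}\,\Psi(W)$.*

When $N\asymp M$, a full announcement thus saves a factor $\min\{K,d\}^{1/3}$, up to logarithms. To interpret $W$, let $n^*=\min\{N,(K+d)^{1/3}M^{2/3}\}$ be the reserve of a fully informed firm. Notice of $dn^*/(K+d)$ rounds already gives $\Psi(W)\asymp\Psi(N)$. When $d\ll K$, almost all reserved exploration can therefore precede the announcement. Appendix C contains the proof.

## 7. Conclusion

For a single-arm commitment, an announcement saves only a constant factor with three attributes, and an unbounded factor with five. For portfolios it can save a polynomial factor.

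The case of four attributes is unresolved. Our construction uses a five-dimensional polytope with many large faces through a typical vertex. Finding a four-dimensional analogue resembles the fatness problem for 4-polytopes (Eppstein et al. 2003).

## References

- Agrawal S, Devanur N (2014) Bandits with concave rewards and convex knapsacks. *EC*.
- Alon N (2012) A non-linear lower bound for planar epsilon-nets. *Discrete Comput. Geom.*
- Audibert J-Y, Bubeck S (2009) Minimax policies for adversarial and stochastic bandits. *COLT*.
- Clarkson K, Shor P (1989) Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*
- Eppstein D, Kuperberg G, Ziegler G (2003) Fat 4-polytopes and fatter 3-spheres. In *Discrete Geometry*.
- Even-Dar E, Mannor S, Mansour Y (2006) Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*.
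- Gupta A, Ligett K, McSherry F, Roth A, Talwar K (2010) Differentially private combinatorial optimization. *SODA*.
- Haghtalab N, Jordan M, Zhao E (2022) On-demand sampling: Learning optimally from multiple distributions. *NeurIPS*.
- Hassidim A, Kupfer R, Singer Y (2020) An optimal elimination algorithm for learning a best arm. arXiv:2006.11647.
- Jiang P, Tang W, Zhang R (2026) Experimentation and commitment under reward shifts. arXiv:2607.23432.
- Jin C, Krishnamurthy A, Simchowitz M, Yu T (2020) Reward-free exploration for reinforcement learning. *ICML*.
- Kaplan H, Mansour Y, Stemmer U (2021) The sparse vector technique, revisited. *COLT*.
- Matoušek J, Seidel R, Welzl E (1990) How to net a lot with little. *SoCG*.
- Pach J, Tardos G (2013) Tight lower bounds for the size of epsilon-nets. *J. Amer. Math. Soc.*
- Ridel O, Cohen A (2026) Improved bounds for reward-agnostic and reward-free exploration. arXiv:2602.16363.
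- Varadarajan K (2010) Weighted geometric set cover via quasi-uniform sampling. *STOC*.
- Wu J, Braverman V, Yang L (2021) Accommodating picky customers. arXiv:2011.13034.
- Wyner A (1975) The common information of two dependent random variables. *IEEE Trans. Inform. Theory*.
- Zhang X, Ma Y, Singla A (2020) Task-agnostic exploration in reinforcement learning. arXiv:2006.09497.

## Appendix A. Missing Proofs in Sections 3 and 4

**Proof of Lemma 1.** Within pass $j$, let $Z$ be the running sum of the signs covered in that pass. A step with $y=z(P\cap U)$ multiplies $e^{-a_jZ}$ by a factor with conditional mean
$$e^{-\lambda}+(1-e^{-\lambda})e^{-a_jy}\le1+w_P.$$
Since $\sum_r r^{-2}<2$, we have $\sum_Pw_P\le a_js/(40j^2)$. By Markov's inequality, the final value $Z_j$ satisfies
$$\mathbb P\big(Z_j\le-s/(20j^2)\big)\le e^{-a_js/(40j^2)}=e^{-s/(1200j^5)}.$$
These probabilities sum to at most $C/s$ over $j\le\lceil\log_2s\rceil$. If none of the events occurs, then $z(V)\ge-\pi^2s/120\ge-s/12$. Finally, $|V|\le2F-z(V)$. ∎

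**Proof of Lemma 2.** Put $L=\lceil\log_2s\rceil$. In pass $j$, the set $H\cap U_j$ is empty or is a listed cut. Define *checkpoint $j$* as the moment just after this cut is processed, or the start of the pass if it is empty.

Let $X_j$ be the arms of $H$ uncovered at checkpoint $j$. Set $X_{L+1}=H$ and $x_j=\mathbb E|X_j|$. Then $X_j\subseteq H\cap U_j\subseteq X_{j+1}$ and $H\setminus V\subseteq X_1$.

*The sum of the remaining signs is small.* Condition on the state just before $P=H\cap U_j$ is processed, and write $y=z(P\cap U)$. The conditional mean of $z(X_j)$ is
$$ye^{-\lambda}=\frac{\log\lambda+\log(1/w_P)}{a_j}\,e^{-\lambda}\le\frac{1+\max\{0,\log(1/w_P)\}}{a_j}.$$
By (F2), $\log(1/w_P)\le C(\kappa+\log j+\log|P|)$. Jensen's inequality gives
$$\mathbb Ez(X_j)\le Cj^3\big(\kappa+\log j+\log(1+x_{j+1})\big).\tag{1}$$

*Few remaining signs are negative.* Fix $j$ and an arm $i\in H$ with $\mathbb P(z_i=-1)\le1/20$. For $k\ge j$, let $h_k$ be the sum of $\lambda$ over the steps of pass $k$, up to checkpoint $j$, whose cut contains $i$.

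During pass $k$, the indicator of $i\in U$ times the exponential of this running sum is a martingale. Therefore
$$\mathbb P(i\in X_j,\ h_k>4k)\le e^{-4k}\,\mathbb P(i\in U_k)\le e^{-4k}\,\mathbb P(i\in X_{k+1}).\tag{2}$$

Next fix the other signs, and a sequence of decisions up to checkpoint $j$ that leaves $i$ uncovered. The sequence determines all lists, weights, and sets $U$. Every cut containing $i$ was rejected, and the probabilities of the other decisions do not depend on $z_i$. Changing $z_i$ from $-1$ to $+1$ thus multiplies the probability of the sequence by
$$\exp\Big(-\sum_{k\ge j}(e^{2a_k}-1)h_k\Big),$$
where the $h_k$ are evaluated at $z_i=-1$. We have $e^{2a_k}-1\le2.1a_k$. If $h_k\le4k$ for every $k$, the factor is at least $\exp(-0.28\pi^2/6)>1/2$. Summing over such sequences and averaging over the other signs,
$$\mathbb P(z_i=-1,\ i\in X_j,\ h_k\le4k\ \forall k)\le\tfrac2{20}\,\mathbb P(i\in X_j\mid z_i=+1)\le\tfrac2{19}\,\mathbb P(i\in X_j).\tag{3}$$

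By (2) and (3), the expected number of negative signs in $X_j$ is at most
$$G+x_j/4+\sum_{k=j}^Le^{-4k}x_{k+1}.$$
The size of $X_j$ is $z(X_j)$ plus twice its number of negative signs. With (1), this gives
$$x_j\le4G+4\sum_{k=j}^Le^{-4k}x_{k+1}+Cj^3\big(\kappa+\log j+\log(1+x_{j+1})\big).\tag{4}$$

*Solving the recursion.* Let $Q=\max_{1\le j\le L+1}2^{-j}x_j$. We have
$$4\sum_{k\ge1}e^{-4k}2^{k+1}<\tfrac12,\qquad\log(1+x_{j+1})\le j+1+\log(1+Q),\qquad2^{-L-1}x_{L+1}\le1.$$
Multiply (4) by $2^{-j}$ and maximize over $j$. Since $j^42^{-j}$ is bounded,
$$Q\le1+2G+Q/4+C\big(\kappa+\log(1+Q)\big).$$
Hence $Q\le C(G+\kappa)$, and $\mathbb E|H\setminus V|\le x_1\le2Q$. ∎

**Proof of Lemma 3.** Write $t=t_\ell$, $\eta_r=\langle\theta,D_{i_r}-m_{i_r}\rangle$, and $Z=\max_r(\eta_r-\sqrt{(\log r)/t})$. For $u\ge0$, Hoeffding's inequality gives $\mathbb P(Z>u)\le\sum_rr^{-2}e^{-2tu^2}$. Thus $\mathbb EZ\le2/\sqrt t$. The selection rule implies
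$$\mu_{J_\ell}\ge\mu_{i_r}+\eta_r-\sqrt{(\log r)/t}-Z.$$
Take expectations. ∎

**Proof of Proposition 1.** If $d>\max\{3,\log K\}$, there is one epoch and $\Lambda=\log K$. Lemma 3 with $r\le K$ then suffices. Assume otherwise. Fix an epoch, condition on a nonempty $S_\ell$, and write $s=|S_\ell|$, $t=t_\ell$, and $\sigma=\sigma_\ell$.

Let $\Sigma$ be the covariance of $\phi$ under $\nu_i$, with pseudoinverse $\Sigma^+$. Every $g\in\mathcal G$ has $\theta^\top\Sigma\theta\le1/4$, and $A_i-m_i$ lies in the range of $\Sigma$ almost surely. By Cauchy–Schwarz,
$$\mathbb E\|A_i-m_i\|\le\tfrac12\Big(\mathbb E\,(A_i-m_i)^\top\Sigma^+(A_i-m_i)\Big)^{1/2}\le\tfrac12\sqrt{d/t}=\sigma/20.\tag{5}$$
The same holds for $B_i$. The signs are therefore independent with $\mathbb P(z_i=+1)\le1/10$.

By Hoeffding's inequality, $F\le s/8$ and $|R|\le s/6$, except with probability at most $C/s$. Since $s/4+s/12+s/6=s/2$, Lemma 1 shows that the event $\mathcal O=\{|V\cup R|>s/2\}$ has probability at most $C/s$.

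Let $i^*$ be a fixed best arm of $S_\ell$, and define
$$H=\{i\in S_\ell:\langle\theta,A_i\rangle\ge\langle\theta,A_{i^*}\rangle\},\qquad H^\circ=\{i\in H:\|A_i-m_i\|\le3\sigma\}.$$
Given the points $A_i$, these sets are fixed and the signs remain independent. For $i\in H\setminus H^\circ$, a negative sign requires $\|B_i-m_i\|>\sigma$, which has probability at most $1/20$. So Lemma 2 applies with $G=|H^\circ|$. Put
$$Y=|H\setminus V|\,\mathbf 1\{R\cap H^\circ=\emptyset\}+s\,\mathbf 1_{\mathcal O}.$$
Because $R$ is independent of $(A,V)$,
$$\mathbb EY\le C\sup_{G\ge0}(7/8)^G(G+\kappa)+C\le C\kappa.$$

There are two cases.

- If $S_{\ell+1}$ meets $H^\circ\cup\{i^*\}$, its best mean is at least $\mu_{i^*}-3\sigma-\|A_{i^*}-m_{i^*}\|$. We apply Lemma 3 at position 1, which holds $J_{\ell+1}$.
- Otherwise, $i^*$ appears in the list at a position no greater than $1+Y$. We apply Lemma 3 at that position.

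The lemma applies conditionally, since neither the list nor the case depends on this epoch's batches $D_i$.

Let $\rho_\ell$ be the expectation of $\max_{i\in S_\ell}\mu_i-\mu_{J_\ell}$, taken to be zero when $S_\ell=\emptyset$. The two cases, (5), and Jensen's inequality give
$$\rho_\ell\le\rho_{\ell+1}+4\sigma_\ell+\frac{2+\sqrt{\log(1+C\kappa)}}{\sqrt{t_\ell}}\le\rho_{\ell+1}+C\sqrt{\Lambda/t_\ell}.$$
Sum over $\ell$, using $t_\ell\ge(3/2)^\ell n/(24K)$. ∎

**Proof of Theorem 1.** Let $n_0=\min\{N,(K\Lambda)^{1/3}M^{2/3}\}$. Both $n_0$ and $M\sqrt{K\Lambda/n_0}$ are at most $\Phi(K\Lambda)$. If $n\ge12K$, then (F1) and Proposition 1 bound the regret by
$$n+C\sqrt{KN}+CM\sqrt{K\Lambda/n}.$$
If $n<12K$, the commitment costs at most $M\le\sqrt{12}\,\Phi(K\Lambda)$. ∎

## Appendix B. Missing Proofs in Section 5

Each construction has *candidate* arms, whose outcomes have $f=0$. The remaining arms, at least one, are *legacy* arms with a deterministic outcome for which $f=1$.

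Fix a policy with worst-case regret $\bar R$, and put $n=\min\{\bar R,N\}$. On every such instance, the expected number of candidate pulls is at most $n$. Let $T_i$ count the pulls of arm $i$.

**Lemma 4.** *Suppose that, for all $\delta\in(0,\delta_0]$, the inequality $n\delta^2\le c_1x$ implies $\bar R\ge c_2M\delta$, where $c_1,c_2>0$ are universal. Then $\bar R\ge c\min\{\Phi(x),M\delta_0\}$.*

**Proof.** Take $\delta=\min\{\delta_0,\sqrt{c_1x/n}\}$. Either $\bar R\ge c_2M\delta_0$, or $\bar R\ge cM\sqrt{x/n}$. In the second case, use $n\le N$ and $n\le\bar R$ in turn. ∎

We also use the following form of Fano's inequality. For $k\ge16$ and any event $E$,
$$\mathbb Q(E)\le1/k\ \text{ and }\ \mathrm{KL}(\mathbb P\|\mathbb Q)<\tfrac14\log k\quad\Longrightarrow\quad\mathbb P(E)<\tfrac12.\tag{6}$$
It follows from $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(E)\log k-\log2$.

**Proof of Theorem 2.** Fact (F3) gives $c(\sqrt{KN}+\Phi(K))$, which settles $d\le3$. For $d\ge5$, it remains to prove the bound $c\,\Phi(x)$ for $x=K\log\log K$ and for $x=K\min\{d,\log K\}$.

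In each case, (F3) lets us assume that $x/K$ exceeds a large constant. We use Lemma 4 with $\delta_0=K^{-2}$. This suffices because $x\le K^2$ and $N,M\ge K^8$ imply $\Phi(x)\le2M\delta_0$.

*Part 1: $x=K\log\log K$.* Put $k=\lfloor\frac12\log_2K\rfloor$ and $r=\lfloor(K-1)/(2k^2)\rfloor$. For large $K$, we have $r\ge2^k\log K$ and $2k^2r\ge K/2$.

The candidates are the grid points $(u,v)\in[k]\times[2kr]$. Consider the $kr^2$ lines $v=au+b$ with $a\in[r]$ and $b\in[kr]$. Each line contains $k$ candidates, and each candidate lies on at most $r$ lines.

Candidate $i=(u,v)$ has a hidden bit $\xi_i$ and outputs $(Z,u,v)$, where $Z\sim\mathrm{Bernoulli}(\frac12+\delta\xi_i)$. Each line defines a reward
$$g_{a,b}=\frac Z2+\frac12\Big(1-\frac{(v-au-b)^2}{K^2}\Big)\in[0,1].$$
These rewards are affine in the five attributes $(Z-v^2/K^2,\ uv,\ v,\ u^2,\ u)$, padded with zeros if $d>5$. Legacy outcomes have the attributes of $(Z,u,v)=(0,1,1)$.

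Under $\mathbb P$, draw a uniform line and a uniform point $I$ on it. Set $\xi_I=1$, set the other bits on the line to zero, and use independent fair bits elsewhere. Announce the reward of this line. Arm $I$ has mean $\frac34+\frac\delta2$. Since $\delta\le K^{-2}$, all other arms have mean at most $\frac34$.

Let $\tau_i(\xi)$ be the expected number of pulls of $i$ given the bits. It does not depend on the line, which is unannounced, and $\sum_i\tau_i(\xi)\le n$. Let $\beta_i(\xi)$ count the lines through $i$ on which $i$ is the only arm with bit one. Writing $\mathbb E_0$ for expectation over independent fair bits,
$$\mathbb ET_I=\frac{2^k}{k^2r^2}\,\mathbb E_0\sum_i\beta_i(\xi)\tau_i(\xi)\le\frac{2^kn}{k^2r^2}\,\mathbb E_0\max_i\beta_i.$$
The lines through $i$ are disjoint away from $i$, so $\beta_i$ is stochastically dominated by $\mathrm{Binomial}(r,2^{1-k})$. Hence
$$\mathbb E_0\max_i\beta_i\le\log\sum_i\mathbb E_0e^{\beta_i}\le\log K+(e-1)r2^{1-k}\le5r2^{-k}.$$
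It follows that $\mathbb ET_I\le20n/K$.

Define $\mathbb Q$ in the same way, except that arm $I$ has bias zero. Given the line, $I$ is then independent of the history, so $\mathbb Q(J=I)\le1/k$. Regard $\mathbb P$ and $\mathbb Q$ as laws of the line, $I$, the off-line bits, and the history. The chain rule gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le4\delta^2\,\mathbb ET_I\le80n\delta^2/K.$$
If $n\delta^2\le c_1K\log\log K$ with $c_1$ small, (6) yields $\bar R\ge M\delta/4$. Apply Lemma 4.

*Part 2: $x=K\min\{d,\log K\}$.* Put $q=d-2$ and $k=\lfloor\min\{e^{q/8}/4,K-1\}\rfloor$. Form $\lfloor(K-1)/k\rfloor$ groups of $k$ candidates, giving $K'\ge K/3$ candidates in all. Assign the groups distinct locations $1/K,2/K,\dots$, and let $\alpha_i$ be the location of candidate $i$.

Each candidate has an independent uniform vector $s_i\in\{\pm1\}^q$. A pull draws
$$u\sim\mathrm{Uniform}[q],\qquad Z\in\{\pm1\},\qquad\mathbb E[Z\mid u]=\delta s_{i,u}.\tag{7}$$
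Its attributes are $(Ze_u,\alpha_i,\alpha_i^2)$. Legacy outcomes have $Z=0$ and location zero. For $v\in\{\pm1\}^q$ and $\alpha\in[0,1]$, define the affine reward
$$g_{v,\alpha}=\tfrac12+\tfrac14Zv_u-\tfrac14(\alpha_i-\alpha)^2\in[0,1].$$

Under $\mathbb P$, draw an independent uniform candidate $I$ and announce $(v,\alpha)=(s_I,\alpha_I)$. Arm $I$ has mean $\frac12+\frac\delta4$, and arms outside its group have mean at most $\frac12$. By Hoeffding's inequality, the other arms of its group all have mean at most $\frac12+\frac\delta8$, except with probability at most $ke^{-q/8}\le\frac14$.

One observation from (7) has divergence at most $\delta^2$ from its unbiased version. Using the history with arm $i$ unbiased as a reference law, the chain rule bounds the mutual information by
$$\mathsf I(s_i;\ \text{history},s_{-i})\le\delta^2\,\mathbb ET_i.\tag{8}$$

Under $\mathbb Q$, replace the announced $v$ by an independent uniform vector. Then $\mathbb Q(J=I)\le1/k$. As laws of $(I,v,\text{history})$,
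$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\frac1{K'}\sum_i\mathsf I(s_i;\text{history})\le3n\delta^2/K.$$
If $n\delta^2\le c_1x$, then (6) gives $\mathbb P(J=I)<\frac12$, so $\bar R\ge M\delta/32$. Lemma 4 completes the proof. ∎

## Appendix C. Missing Proofs in Section 6

**Proof of Theorem 3, upper bound.** Vectors in $\mathbb B$ have Euclidean norm at most one. An average of $t$ such vectors therefore differs from the average of their conditional means by at most $\sqrt{d/t}$ in expected $\ell_1$ norm. In particular, drawing the schedule independently from $p$ loses at most $\sqrt{dM}\le\Phi(d)$ relative to $Mg(m_p)$.

We give two policies and use the one with the smaller bound. Each runs MOSS in its unreserved rounds.

*Policy 1.* Sample every arm $t=\lfloor\min\{N,(Kd)^{1/3}M^{2/3}\}/K\rfloor$ times, and maximize $g(\sum_ip_i\hat m_i)$. By the bounded differences inequality, the expected loss per round is at most
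$$2\,\mathbb E\max_i\|\hat m_i-m_i\|_1\le C\sqrt{(d+\log K)/t}.$$
The regret is at most $C(\sqrt{KN}+\sqrt{\log K}\,\Phi(Kd))$.

*Policy 2, for $W\ge1$.* Put
$$n=\lfloor n^*/2\rfloor,\qquad w=\min\{W,n\},\qquad t=\min\{w,\lfloor n/K\rfloor\}.$$
At the start, store $t$ samples of every arm. Divide the last $t\lfloor w/t\rfloor\ge w/2$ rounds into $t$ equal blocks. During these blocks $g$ is known.

With $g^*(x)=\max_{y\in\mathbb B}\{g(y)-\langle x,y\rangle\}$, concavity and the Lipschitz condition give
$$g(y)=\min_{x\in[-1,1]^d}\{g^*(x)+\langle x,y\rangle\}.$$
In round $\tau$ of block $b$, draw an arm from $p_b$ and observe its attributes $y_\tau$. Update $x_\tau\in[-1,1]^d$ by online gradient descent on the loss $g^*(x)+\langle x,y_\tau\rangle$. The subgradients have Euclidean norm at most 2 and the domain has diameter $2\sqrt d$, so the average regret is at most $C\sqrt{d/w}$.

After block $b$, update $p_b$ by exponential weights. The reward of arm $i$ is the inner product of its $b$th stored sample with the block average of $x_\tau$. Rewards lie in $[-1,1]$, so the average regret is at most $C\sqrt{(\log K)/t}$. The $b$th stored samples are independent of $p_b$ and of that block's iterates.

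Let $p^*$ be an optimal portfolio. Averaging over the rounds of all blocks,
$$\begin{aligned}\mathbb Eg(\bar y)&\ge\mathbb E\operatorname{avg}_\tau\big[g^*(x_\tau)+\langle x_\tau,m_{p_{b(\tau)}}\rangle\big]-C\sqrt{d/w}\\&\ge\mathbb E\operatorname{avg}_\tau\big[g^*(x_\tau)+\langle x_\tau,m_{p^*}\rangle\big]-C\sqrt{d/w}-C\sqrt{(\log K)/t}.\end{aligned}$$
The last bracket is at least $\mathrm{OPT}$. Commit to the average $\bar p$ of the $p_b$, for which $\mathbb E\|\bar y-m_{\bar p}\|_1\le\sqrt{2d/w}$. The loss per round is at most
$$C\sqrt{\log K}\Big(\sqrt{(K+d)/n}+\sqrt{d/W}\Big).$$
At most $2n\le N$ rounds are reserved. The regret is thus at most $C\sqrt{\log K}\,(\sqrt{KN}+\Phi(K+d)+M\sqrt{d/W})$. ∎

**Proof of Theorem 3, lower bound.** For linear $g$, a schedule has the same expected reward as a randomized single arm. So (F3) gives $c(\sqrt{KN}+\Phi(K))$, and we may assume that $d$ is large. Define $\bar R$ and $n$ as in Appendix B. Let $q=d-3$ and $\delta\le1/(8K^2)$.

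*The instance.* There is one legacy arm, with attributes $e_d$. Candidate $i\in[K-1]$ has location $\alpha_i=i/K$ and an independent uniform sign vector $s_i$. A pull draws $(u,Z)$ by (7) and has attributes
$$\big(\tfrac12Ze_u,\ \tfrac14\alpha_i,\ \tfrac14\alpha_i^2,\ 0\big)\in\mathbb B.$$
Draw a uniform candidate $I$ and $L=\lfloor e^{q/64}\rfloor$ independent uniform sign vectors $v_1,\dots,v_L$. This defines $\mathbb Q$. Under $\mathbb P$, a uniformly chosen $v_j$ is replaced by $s_I$. In both cases announce
$$g(y)=-\max_j\langle v_j,y_{1:q}\rangle+\alpha_Iy_{q+1}-\tfrac12y_{q+2}+\Big(\frac{\alpha_I^2}8-\frac\delta4\Big)y_d-\frac{\alpha_I^2}8.$$
This function is concave and 1-Lipschitz in $\|\cdot\|_1$. Its affine part equals $-(\alpha_i-\alpha_I)^2/8$ on candidate $i$ and $-\delta/4$ on the legacy arm.

*A good portfolio distinguishes the two laws.* Put $\omega=\max_j\langle v_j,s_I\rangle/q$. Let $p_I$, $p_0$, and $p'$ be the schedule's frequencies of arm $I$, the legacy arm, and the other candidates. By Jensen's inequality and $\delta\le1/(8K^2)$, its expected reward per round is at most
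$$g(m_p)\le-\tfrac\delta2\omega p_I-\tfrac\delta4p_0-\tfrac\delta2p'.$$
Also $\mathrm{OPT}\ge\max\{-\delta\omega/2,-\delta/4\}$.

Under $\mathbb P$ we have $\omega=1$, so the loss is at least $\frac\delta4(1-p_0)$. Under $\mathbb Q$ we have $\omega\le\frac14$, except with probability at most $Le^{-q/32}\le\frac14$. When $\omega\le\frac14$, the loss is at least $\frac\delta8p_0$. Therefore
$$2\bar R\ge\frac{M\delta}8\Big(\mathbb E_{\mathbb P}[1-p_0]+\mathbb E_{\mathbb Q}[p_0]-\frac14\Big).\tag{9}$$

*The two laws are close.* Put $W'=\min\{W,\lfloor8n\rfloor\}$. Let $X$ consist of $I$, the vectors $s_i$ for $i\ne I$, the history before the announcement, and $W'$ further samples of arm $I$. The history before the announcement is independent of $I$, so (8) gives
$$\iota:=\mathsf I(s_I;X)\le\delta^2\Big(\frac n{K-1}+W'\Big).\tag{10}$$

Let $\rho(v)=2^q\Pr(s_I=v\mid X)$. For a uniform $v$ independent of $X$, we have $\mathbb E[\rho\mid X]=1$ and $\mathbb E[\rho\log\rho]=\iota$. The likelihood ratio of $\mathbb P$ to $\mathbb Q$ on $(X,v_1,\dots,v_L)$ is $L^{-1}\sum_j\rho(v_j)$.

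Split $\rho$ at $\sqrt L$. Bound the lower part by its conditional variance, and the upper part using $\rho\log\rho\ge-1$. The total variation distance between the two laws then satisfies
$$\mathrm{TV}\le\tfrac12L^{-1/4}+\mathbb E\big[\rho\,\mathbf 1\{\rho>\sqrt L\}\big]\le\tfrac12L^{-1/4}+\frac{2(\iota+1)}{\log L}.$$
For large $d$ and a small universal $c_1$, the condition $\iota\le c_1d$ gives $\mathrm{TV}\le\frac12$.

From $(X,v_1,\dots,v_L)$ one can simulate the rest of the policy, unless it pulls arm $I$ more than $W'$ further times. That event has probability at most $\frac18$: it is impossible if $W'=W$, and otherwise Markov's inequality applies. Let $\tilde p_0$ equal $p_0$ when the simulation finishes, and 1 otherwise. Then
$$\mathbb E_{\mathbb P}[1-p_0]+\mathbb E_{\mathbb Q}[p_0]\ge\mathbb E_{\mathbb P}[1-\tilde p_0]+\mathbb E_{\mathbb Q}[\tilde p_0]-\tfrac18\ge\tfrac78-\mathrm{TV}.$$
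By (9), $\iota\le c_1d$ implies $\bar R\ge M\delta/128$.

*Conclusion.* By (10), the condition $\iota\le c_1d$ holds whenever $n\delta^2\le cd$. It also holds whenever $n\delta^2\le cKd$ and $\delta\le c\sqrt{d/W}$. Our assumption on $N$ and $M$ gives $\Phi(Kd)\le2MK^{-2}$. Applying Lemma 4 to each case yields
$$\bar R\ge c\,\Phi(d)\qquad\text{and}\qquad\bar R\ge c\min\big\{\Phi(Kd),\ M\sqrt{d/W}\big\}.$$
Together with (F3), these prove the lower bound. ∎
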